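\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb R}
\newcommand{\Res}{\mathcal R}
\newcommand{\osc}{\operatorname*{osc}}

\begin{document}
\begin{frontmatter}
\title{A sharp controllability criterion for some semilinear parabolic PDE
with a convex isotropic gradient term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet problem for $y_t-\Delta y=h(|\nabla y|)+u\chi_\omega$
in a smooth bounded domain of $\R^n$, with Lipschitz initial data. The function
$h\ge0$ is convex, vanishes at zero and grows at most quadratically. When the
nonempty open control region $\omega$ is not dense, we prove that null
controllability, approximate controllability and exact controllability to
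trajectories, at any given time, are each equivalent to
$\int_1^\infty ds/(1+h(s))=\infty$. For $h(s)=s\log^\alpha(1+s)$ this means
$\alpha\le1$, whereas controllability was known for $\alpha<1/2$. With initial
controls, approximate controllability already fails for $\alpha>1/2$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper is concerned with the controlled viscous Hamilton--Jacobi equation
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y&=&h(|\nabla y|)+u\chi_\omega&\mbox{in } Q_T=\Omega\times(0,T),\\
y&=&0&\mbox{on }\Sigma_T=\Gamma\times(0,T),\\
y(\cdot,0)&=&y_0&\mbox{in }\Omega.
\end{array}
\right.\label{E1}
\end{equation}
Here $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with smooth
boundary $\Gamma$, and $\chi_\omega$ is the indicator function of a nonempty
open set $\omega\subset\Omega$. Initial data are Lipschitz functions that vanish
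on $\Gamma$, and controls belong to $L^\infty(\omega\times(0,T))$. The equation
with $-h$ in place of $h$ reduces to (\ref{E1}) by changing the sign of $y$.

Fix $T>0$. We call (\ref{E1}) \emph{approximately controllable} at time $T$ if,
for every $y_0$, the attainable states $y(\cdot,T)$ are dense in $L^2(\Omega)$.
We call it \emph{null controllable} if they always include $0$. It is
\emph{exactly controllable to trajectories} if they always include
$\bar y(\cdot,T)$, for every solution $\bar y$ of (\ref{E1}) with any initial
datum and any control.

A long-standing aim is to decide which nonlinearities $f$ give these properties
to the equation $y_t-\Delta y+f(y,\nabla y)=u\chi_\omega$. Assuming $f(0,0)=0$,
the results closest to ours are the following.

\begin{itemize}
\item If $f$ is globally Lipschitz, the equation is approximately controllable
\cite{FZ99} and null controllable \cite{IY03} at every time.

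\item Doubova, Fern\'andez-Cara, Gonz\'alez-Burgos and Zuazua \cite{DFGZ02},
extending \cite{FCZ00}, obtained both properties for nonlinearities whose growth
is, in a suitable sense, below that of
\begin{equation}
|y|\log^{3/2}(1+|y|+|\nabla y|)+|\nabla y|\log^{1/2}(1+|y|+|\nabla y|).
\label{E2}
\end{equation}

\item Fern\'andez \cite{F12} showed that (\ref{E2}) is not a necessary
restriction. Both properties hold for $f=-\phi(y)|\nabla y|^2$ if $\phi$ is
continuous and its primitive is bounded below. In that case the Cole--Hopf
transformation linearizes the equation.

\item Porretta and Zuazua \cite{PZ12} proved that a superlinear term
$h(|\nabla y|)$ can force a waiting time for null controllability, which depends
on the initial datum. Their barrier argument applies to $h(s)=s^q$ with $q>1$
and to $h(s)=s\log^\alpha(1+s)$ with $\alpha>1$.

\item For $f=Ky\log^p(2+|y|)$, the exponent $3/2$ in (\ref{E2}) has recently
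been passed. Null controllability at every time holds for $p<2$ by Le Balc'h
\cite{LB26}, and for $p=2$ by Chorfi, Et-Tahri and Maniar \cite{CEM27}. These
works replace $\log|y|$ by the logarithm of a Carleman weight, which leaves a
linear equation. In (\ref{E1}) the same replacement leaves a large term
$a(x,t)|\nabla y|$, which is still nonlinear.
\end{itemize}

As far as we know, the range $1/2\le\alpha\le1$ between \cite{DFGZ02} and
\cite{PZ12} has remained open. Our main result, Theorem \ref{T1}, closes it in
every dimension. Let $h\ge0$ be convex, with $h(0)=0$ and at most quadratic
growth. We prove that the three properties above hold for all $T$ and $\omega$
provided that
\begin{equation}
\int_1^\infty\frac{ds}{1+h(s)}=\infty. \label{E3}
\end{equation}
If (\ref{E3}) fails and $\omega$ is not dense in $\Omega$, none of them holds at
any time. This converse is essentially the obstruction of \cite{PZ12}; the new
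part is the sufficiency of (\ref{E3}). Theorem \ref{T2} shows that initial
controls, which \cite{F12} treats in parallel with distributed ones, do not obey
the same criterion.

The exponent $1/2$ in (\ref{E2}) comes from the cost $\exp(C\|b\|_\infty^2)$
that Carleman estimates give for a drift $b$. We use those estimates only in a
final local step. We first control radial states, by moving a source term
towards $\omega$ across successive shells. Condition (\ref{E3}) says that the
widths of these shells add up to infinity. We then combine radial motions with
different centres to enlarge the control region. If $h$ grows more slowly than
$s\log s$, these motions can be superposed on any state. From $s\log s$ onwards
they distort the state, and we use the distortion to make it constant along the
rays of a ball.

Several tools are borrowed. The determinant in Lemma \ref{L1} is that of Karlin
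and McGregor \cite{KM59}. Nodal arguments in one dimension go back to Sturm (see
\cite{A88}), and they were applied to the control of a cubic heat equation in
\cite{LW26}. The enlargement of the set of available forces follows the
saturation method \cite{AS05,N19}, and the use of a large auxiliary trajectory
is in the spirit of the return method \cite{C07}. Lemma \ref{L6} is modelled on
the localized boundary blow-up regimes of \cite[Chapter III]{SGKM95}.

\section{Internal distributed control}

We write $\|\cdot\|$ for the supremum norm, $B(a,r)$ for open balls,
$B_r=B(0,r)$, and
\[ \Res y=y_t-\Delta y-h(|\nabla y|). \]
Radial functions are identified with functions of $r=|x|$, and cutoff functions
take values in $[0,1]$. On a cylinder $Q$, the space $W^{2,1}_q(Q)$ consists of
the functions with $y,\nabla y,D^2y,y_t\in L^q(Q)$. We call $y$ \emph{regular}
if $y\in W^{2,1}_2(Q)\cap C(\overline Q)$ and both $\nabla y$ and
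$y_t-\Delta y$ are bounded. Solutions of (\ref{E1}) are understood to be
regular.

Our standing hypothesis is
\begin{itemize}
\item[{\bf (H)}] $h:[0,\infty)\to[0,\infty)$ is convex, $h(0)=0$, and
$h(s)\le C(1+s^2)$ for some $C$.
\end{itemize}
Let $h'$ be the right derivative and put $\ell=1+h'$, a nondecreasing function.
Since $sh'(s)\le h(2s)$, we have
\begin{equation}
\big|h(|p|)-h(|p'|)\big|\le\ell(\max\{|p|,|p'|\})\,|p-p'|,
\qquad \ell(s)\le C(1+s). \label{E4}
\end{equation}
Unless $h\equiv0$, we also have $s\ell(s)\le Ch(2s)$ for large $s$. Hence
(\ref{E3}) implies
\begin{equation}
\int_1^\infty\frac{dm}{\ell(e^m)}=\infty. \label{E5}
\end{equation}

Under {\bf (H)}, the Dirichlet problem for $\Res y=f$ has a regular solution for
every bounded $f$ and every Lipschitz initial datum vanishing on the boundary.
This follows by approximation from the gradient bounds and existence theorems
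for equations of quadratic growth \cite[Chapter V, \S\S4 and 6]{LSU68}.

By (\ref{E4}), the difference of two regular functions satisfies a linear
equation with bounded drift. Therefore the comparison principle holds: if
$\Res y\le\Res\tilde y$, and $y\le\tilde y$ on the parabolic boundary, then
$y\le\tilde y$. In particular, regular functions vanishing on $\Sigma_T$ satisfy
\begin{equation}
\|y(t)-\tilde y(t)\|\le\|y(0)-\tilde y(0)\|
+\int_0^t\|\Res y(s)-\Res\tilde y(s)\|\,ds. \label{E6}
\end{equation}

\subsection{Moving a source in one dimension}

In the first two lemmas we consider the equation
\begin{equation}
v_t=v_{xx}+b(x,t)v_x,\qquad b\in C^\infty(\R^2),\quad |b|\le1. \label{E7}
\end{equation}
All functions are real, and all constants in this subsection are absolute.

\begin{lemma}\label{L1}
There is a constant $C_1$ such that, for all integers $k\ge N\ge1$, equation
(\ref{E7}) has a solution $w$ in $(0,11N)\times(-\infty,0]$, continuous up to
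$x=0$, with $|w|\le1$, $w(0,t)=0$ and
\[ w(x_i,0)=(-1)^ie^{-C_1k} \]
at some points $N<x_1<\dots<x_{2k}<2N$.
\end{lemma}

\begin{proof}
Put $p=4k$, $\delta=N/(2p)$, $\tau=N^2/p$, $c=10N/\tau$ and
$\gamma=76/\delta^2$. For $1\le j\le p$ and $-\tau\le t\le0$, define
\[ a_j=N+(2j-1)\delta,\qquad \xi_j=\frac{x-a_j+ct}{\delta},\qquad
v_j=e^{-\gamma(t+\tau)}(1-\xi_j^2)_+^2. \]
Each $v_j$ is a subsolution of (\ref{E7}) in the tube $|\xi_j|<1$. Indeed, with
$q=1-\xi_j^2$ and $(c+1)\delta\le6$, we get
\[ \delta^2e^{\gamma(t+\tau)}(\partial_t-\partial_x^2-b\partial_x)v_j
\le-76q^2+24|\xi_j|q-8\xi_j^2+4q\le0, \]
because $24|\xi_j|q\le2\xi_j^2+72q^2$ and $4q\le4q^2+4\xi_j^2$. The tubes are
disjoint and ordered.

Let $w_j$ solve (\ref{E7}) in $(0,12N)\times(-\tau,0]$, with zero boundary values
and $w_j(\cdot,-\tau)=v_j(\cdot,-\tau)$. Then $w_j\ge0$ and $\sum_jw_j\le1$. The
function $D(s,t)=\det[w_j(s_i,t)]$ solves
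\[ D_t=\sum_i\big(D_{s_is_i}+b(s_i,t)D_{s_i}\big) \]
in the simplex $0<s_1<\dots<s_p<12N$. It vanishes on the boundary of the simplex
and equals $\prod_jv_j(s_j,-\tau)$ at $t=-\tau$. Thus $D\ge0$. On the product of
the tubes we may now compare $D$ with the subsolution $\prod_jv_j(s_j,t)$. This
gives
\[ \det[w_j(a_i,0)]\ge e^{-p\gamma\tau}=e^{-304p^2}. \]

Let $\mu_r$ be the largest modulus of a minor of order $r$ of this matrix. Its
row sums are at most $1$, so $\mu_{2k}\le1$. Hence
$\mu_{r-1}/\mu_r\le e^{608p}$ for some $r>2k$. By Cramer's rule, a submatrix
that realizes $\mu_r$ has an inverse with entries bounded by $e^{608p}$. We can
therefore prescribe values $\pm e^{-609p}$, with arbitrary signs, at $r$ of the
points $(a_i,0)$, using a combination $w=\sum_jc_jw_j$ with $|c_j|\le1$.
Finally, $w(\cdot,-\tau)=0$ on $[0,11N]$, so on that interval $w$ extends by
zero to earlier times. \qed
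\end{proof}

\begin{lemma}\label{L2}
There is a constant $C_2$ such that, for every integer $N\ge1$, every smooth
solution of (\ref{E7}) in $S=[0,10N]\times[-N,0]$ satisfies
\[ \max_{0\le x\le5N}|v(x,0)|\le e^{C_2N}\max_{S\cap\{x\le2N\}}|v|
+4e^{-3N}\max_S|v|. \]
\end{lemma}

\begin{proof}
Normalize $\max_S|v|=1$. Put $a=e^{-3N}$, $k=\kappa N$ and
$\sigma=ae^{-C_1k}/3$, where the integer $\kappa$ will be fixed below. Since we
may change the sign of $v$, it suffices to derive a contradiction from
\[ |v|<\sigma\ \mbox{ in }S\cap\{x\le2N\},\qquad
v(x_*,0)>4a\ \mbox{ for some }x_*\in(2N,5N]. \]
We use two facts. By the maximum principle, every component of a strict
superlevel set of a subsolution meets the parabolic boundary of $S$. Also, two
paths in $S$ whose endpoints alternate along $\partial S$ must meet.

The function $v-e^{x-10N+2(t+N)}$ is a subsolution. It exceeds $3a$ at $(x_*,0)$
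and is smaller than $a$ on the vertical sides of $S$. So some path $\gamma$
joins $(x_*,0)$ to the bottom of $S$, with $v>2a$ along it.

Let $V=v+aw$, with $w$ from Lemma \ref{L1}. Then $|V|\le2$, $V>0$ on $\gamma$,
$|V|<\sigma$ on the left side of $S$, and $(-1)^iV(x_i,0)>2\sigma$. For
$1\le i\le k$, let $D_i$ be the component of $\{V<-\sigma\}$ that contains
$(x_{2i-1},0)$. It misses the left side, and $\gamma$ keeps it away from the
right side. The $D_i$ are distinct, since each $(x_{2i},0)$ is joined to the
parabolic boundary by a path on which $V>\sigma$.

Set $V_i=(-V-\sigma)\chi_{D_i}$ and $E_i(t)=\int V_i^2\,dx$, and let $l_i(t)$ be
the measure of the section of $D_i$ at time $t$. The function $V_i$ is Lipschitz
and vanishes on the vertical sides. Testing the equation with it gives
\[ E_i'\le E_i-\int(\partial_xV_i)^2\,dx. \]
As $E_i(0)>0$, both $E_i$ and $l_i$ are positive on $[-N,0]$. Poincar\'e's
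inequality yields $E_i'\le(1-l_i^{-2})E_i$. Since $\sum_il_i\le10N$, Jensen's
inequality gives $k^{-1}\sum_il_i^{-2}\ge\kappa^2/100$. Hence, for some $i$,
\[ E_i(0)\le40N\exp(N-\kappa^2N/100). \]
On the other hand, the interior gradient estimate bounds $V_x(\cdot,0)$ on
$[N/2,3N]$ by a constant. Therefore
\[ E_i(0)\ge c\sigma^3=\frac c{27}\exp(-9N-3C_1\kappa N). \]
These two bounds are incompatible for a large $\kappa$ independent of $N$. \qed
\end{proof}

By duality, a source can be displaced by a distance $d$ at a cost whose
logarithm is linear in the size of the drift.

\begin{lemma}\label{L3}
There are integers $N_0,\Lambda\ge3$ with the following property. Let $N\ge N_0$
be an integer, let $0<d\le1$, and let $b\in C^\infty(\R^2)$ satisfy $|b|\le N/d$.
Let $f$ be continuous and supported in $[\rho-2d,\rho]\times[t_1,t_2]$, with
$|f|\le e^N$. Then there is
\[ \zeta\in C_c^\infty\big((\rho-5d,\rho+7d)\times(t_1-2/N,t_2+2/N)\big) \]
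such that $|\zeta_r|\le e^{\Lambda N}/4$ and
\[ |\zeta_t-\zeta_{rr}-b\zeta_r-f|\le
\begin{cases}
e^{\Lambda N}/4&\mbox{if } r<\rho-3d/2,\\
e^{-N}&\mbox{if } r\ge\rho-3d/2.
\end{cases} \]
\end{lemma}

\begin{proof}
Let $\lambda=N/d\ge1$. We look for
$\zeta(r,t)=\lambda^{-2}z(4N+\lambda(r-\rho),\lambda^2t)$, and keep the names
$b,f,t_1,t_2$ after rescaling. Now $|b|\le1$ and $f$ is supported in
$[2N,4N]\times[t_1,t_2]$. Put $L=\partial_t-\partial_x^2-b\partial_x$ and
$P=(-N,11N)\times(t_1-N,t_2+2N)$. Let $W(x)$ be continuous and nonincreasing,
equal to $e^{(C_2+2)N}$ for $x\le2N+1$ and to $e^{-N}$ for $x\ge5N/2$.

We claim that $|Lz-f|\le W$ for some $z\in C_c^\infty(P)$. Otherwise the
Hahn--Banach theorem gives a measure $\varphi$ on $P$ with
\[ L^*\varphi=0,\qquad \int_PW\,d|\varphi|\le1,\qquad \int_Pf\,d\varphi\ge1. \]
By hypoellipticity $\varphi$ is a smooth function. The form
$\varphi\,dx+(b\varphi-\varphi_x)\,dt$ is closed, so $\varphi=\psi_x$ with
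$-\psi_t=\psi_{xx}-b\psi_x$. After time reversal this is an equation of the form
(\ref{E7}).

For concentric squares $Q'\subset Q''\subset P$ of sides $1$ and $2$, we have
\begin{equation}
\sup_{Q'}|\varphi|\le C\osc_{Q''}\psi,\qquad
\osc_{Q'}\psi\le C\int_{Q''}|\varphi|. \label{E8}
\end{equation}
The first bound is the interior gradient estimate. For the second, the equation
bounds the time derivative of a smooth spatial average of $\psi$ by
$C\int|\varphi|\,dx$. Thus $\psi$ is within $C\int_{Q''}|\varphi|$ of a constant
in $L^1(Q'')$, and the local $L^1$--$L^\infty$ estimate applies.

Fix $t\in[t_1,t_2]$, and let $m(t)$ be the integral of $W|\varphi|$ over the part
of $P$ between the times $t-2$ and $t+N+2$. Summing (\ref{E8}) over unit
squares, we find that the oscillation of $\psi$ in $[0,10N]\times[t-1,t+N+1]$ is
at most $Ce^Nm(t)$. In the part $x\le2N$ of this rectangle it is at most
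$Ce^{-(C_2+2)N}m(t)$. Subtract a constant from $\psi$ and apply Lemma \ref{L2}.
The oscillation in $[0,5N]\times[t-1,t+1]$ is then at most $Ce^{-2N}m(t)$. By
(\ref{E8}), $|\varphi(x,t)|\le Ce^{-2N}m(t)$ for $2N\le x\le4N$. Since
$\int m(t)\,dt\le N+4$, we obtain
\[ \int_Pf\varphi\le CN^2e^{-N}<1 \]
if $N_0$ is large. This contradiction proves the claim.

The function $e^{24N}-e^{2(x+N)}$ is positive in $P$, and its image under $L$ is
at least $2$. Hence $\|z\|\le e^{24N}\|Lz\|$. The interior gradient estimate
gives $\|z_x\|\le C(\|z\|+\|Lz\|)$. It remains to take $\Lambda$ large and undo
the scaling. \qed
\end{proof}

\subsection{Radial trajectories}

The next lemma is a form of the usual fixed point argument (compare
\cite{DFGZ02}). It will be used twice.

\begin{lemma}\label{L4}
Let $U$ be a bounded smooth domain, $Q=U\times(t_0,t_1)$, and let
$S\subset\overline Q$ be closed. Let $w_0\in H_0^1(U)$, $f,W\in L^\infty(Q)$ and
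$M,\lambda>0$. Denote by $\mathcal K$ the set of $w\in W^{2,1}_2(Q)$ that vanish
on the lateral boundary and outside $S$, and satisfy $w(t_0)=w_0$, $w(t_1)=0$
and $|\nabla w|\le M$. Suppose that, for every smooth vector field $b$ with
$|b|\le\lambda$, some $w\in\mathcal K$ satisfies
\begin{equation}
|w_t-\Delta w-b\cdot\nabla w-f|\le W. \label{E9}
\end{equation}
Let $F(x,t,p)$ be a Carath\'eodory function with $|F|\le\lambda|p|$ for
$|p|\le M$. Then some $w\in\mathcal K$ satisfies
$|w_t-\Delta w-F(x,t,\nabla w)-f|\le W$.
\end{lemma}

\begin{proof}
The set $\mathcal K_0=\{w\in\mathcal K:|w_t-\Delta w|\le\lambda M+|f|+W\}$ is
convex, closed and bounded in $W^{2,1}_2(Q)$. So it is compact in
$L^2(t_0,t_1;H_0^1(U))$, and we give it this topology. The solutions of
(\ref{E9}) in $\mathcal K$ form a convex set $\mathcal S(b)\subset\mathcal K_0$.
The graph of $\mathcal S$ is closed for convergence in measure of the fields
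$b$. In particular, $\mathcal S(b)$ is nonempty for every measurable $b$ with
$|b|\le\lambda$.

For $\sigma>0$ put
\[ b_\sigma(w)=\frac{F(x,t,\nabla w)\nabla w}{|\nabla w|^2+\sigma^2}. \]
Then $|b_\sigma(w)|\le\lambda$ and
$|b_\sigma(w)\cdot\nabla w-F(x,t,\nabla w)|\le\lambda\sigma$. Kakutani's theorem
gives $w_\sigma\in\mathcal S(b_\sigma(w_\sigma))$. Any limit point of $w_\sigma$
as $\sigma\to0$ has the required property. \qed
\end{proof}

We shall distinguish two cases, exactly one of which occurs:
\begin{align}
&\liminf_{s\to\infty}\ \ell(s)/\log s=0, \label{E10}\\
&h'(s)\ge c\log s\quad\mbox{for some $c>0$ and all large $s$.} \label{E11}
\end{align}

\begin{proposition}\label{P1}
Assume {\bf (H)} and (\ref{E3}). Let $0<r_0<R$, and let
$g_0,g_1\in C_c^\infty(B_R)$ be radial. There are a constant $C$, times
$\tau_k\to0$ and smooth radial functions $z^k$, with compact support in
$B_R\times[0,\tau_k]$, such that
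\[ z^k(0)=g_0,\qquad z^k(\tau_k)=g_1,\qquad
|\Res z^k|\le C\ \mbox{ for }|x|\ge r_0. \]
In case (\ref{E10}) we can also require that
$\tau_k\,\ell(\|\nabla z^k\|+K)\to0$ for every $K>0$.
\end{proposition}

\begin{proof}
Choose $\rho_0\in(r_0,R)$ such that $B_{\rho_0}$ contains the supports of $g_0$
and $g_1$. Let $\delta=\min\{1,r_0/(10n),(R-\rho_0)/9\}$. For a large integer
$N$, put
\[ N_j=\Lambda^jN,\qquad
d_j=\min\Big\{\delta,\frac{N_j}{2\ell(e^{N_{j+1}})}\Big\},\qquad
\rho_{j+1}=\rho_j-d_j. \]
The integral of $1/\ell(e^m)$ over $[N_{j+1},N_{j+2}]$ is at most
$\Lambda^2N_j/\ell(e^{N_{j+1}})$. So (\ref{E5}) gives $\sum_jd_j=\infty$. Let
$J$ be the first index with $\rho_J\le r_0$. Put
$s_j=3\sum_{i<j}N_i^{-1}\le6/N$ and $I_j=[-s_j,N^{-1}+s_j]$.

Fix a smooth nondecreasing $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$
on $[1,\infty)$. Set $z_0=g_0+\vartheta(Nt)(g_1-g_0)$ and $f_0=\partial_tz_0$.
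Then $|\Res z_0-f_0|\le C_0$, with $C_0$ independent of $N$. For $j\le J$ we
construct radial functions $z_j$ and $f_j$ on $\R^n\times\R$ such that:
\begin{itemize}
\item[(i)] $z_j$ is smooth, and $z_j-z_0$ has compact support in $B_R\times I_j$;
\item[(ii)] $f_j$ is continuous and supported in
$\overline B_{\rho_j}\times I_j$;
\item[(iii)] $|\nabla z_j|\le e^{N_j}$, $|f_j|\le e^{N_j}$, and
$|\Res z_j-f_j|\le C_0+2\sum_{i<j}e^{-N_i}$.
\end{itemize}
These conditions hold for $j=0$ if $N$ is large. Assume them for some $j<J$.

We work in the variable $r\in U=(\rho_j-6d_j,\rho_j+8d_j)$, where
$r\ge2r_0/5$. The function
\[ F(r,t,p)=\frac{n-1}r\,p+h(|\partial_rz_j+p|)-h(|\partial_rz_j|) \]
satisfies $|F|\le(N_j/d_j)|p|$ for $|p|\le M:=e^{N_{j+1}}/4$, by (\ref{E4}) and
the choice of $d_j$. Let $\chi(r)$ be a cutoff equal to $0$ for
$r\le\rho_j-2d_j$ and to $1$ for $r\ge\rho_{j+1}$. Apply Lemmas \ref{L3} and
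\ref{L4} in one space dimension, with $f=-\chi f_j$, $w_0=0$, and $S$ the
closure of the rectangle in Lemma \ref{L3}. We obtain $\zeta$, compactly
supported in the interior of $U\times I_{j+1}$, with $|\zeta_r|\le M$. Moreover,
\[ G:=\Res(z_j+\zeta)-\Res z_j+\chi f_j
=\zeta_t-\zeta_{rr}-F(r,t,\zeta_r)+\chi f_j \]
is bounded by $M$ everywhere and by $e^{-N_j}$ for $r\ge\rho_j-3d_j/2$.

Since $\zeta_t-\zeta_{rr}$ is bounded, $\zeta_r$ is continuous. If we mollify
$\zeta$, the new $G$ therefore differs from the mollification of the old one by
a uniformly small amount. So we may assume that $\zeta$ is smooth and $G$ is
continuous, with $|G|\le2M$ everywhere and $|G|\le2e^{-N_j}$ for
$r\ge\rho_{j+1}$. Then (i)--(iii) hold for
\[ z_{j+1}=z_j+\zeta,\qquad
f_{j+1}=(1-\chi)f_j+\operatorname{sign}(G)\,(|G|-2e^{-N_j})_+. \]

The function $z_J$ joins $g_0$ to $g_1$ during the interval $[-6/N,7/N]$, and
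$f_J=0$ for $r\ge r_0$. Translating time and letting $N\to\infty$ proves the
first assertion.

In case (\ref{E10}), put $J_0=\lceil(\rho_0-r_0)/\delta\rceil$. Take
$m\to\infty$ along a sequence with $\ell(e^m)/m\to0$, and choose
$N=\lfloor(m-1)\Lambda^{-J_0}\rfloor$. Then $\ell(2e^{N_{J_0}})=o(N)$.
Consequently $d_j=\delta$ for $j<J_0$, and $J=J_0$. Since
$\|\nabla z_J\|\le e^{N_{J_0}}$ and the duration is $13/N$, the second assertion
follows. \qed
\end{proof}

\subsection{Enlarging the control region}

Throughout this subsection we assume {\bf (H)} and (\ref{E3}).

For an open set $D\subset\Omega$, let $C_0(D)$ be the uniform closure of
$C_c^\infty(D)$, and put $X=C_0(\Omega)$. By (\ref{E6}), the solution map
$(y_0,f)\mapsto y$ of the Dirichlet problem for $\Res y=f$ extends to
$X\times L^1(0,\tau;X)$, with the same estimate. For $y_0,y_1\in X$ we write
\[ y_0\to_Dy_1 \]
if for every $\epsilon>0$ there are $\tau<\epsilon$ and
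$f\in L^1(0,\tau;C_0(D))$ such that $\|y(\tau)-y_1\|<\epsilon$. By (\ref{E6}),
this relation is transitive and closed in $X\times X$, and $f$ can be chosen in
$C_c^\infty(D\times(0,\tau))$.

Let $Y$ be smooth with compact support in $\Omega\times[0,\tau]$, and let
$K\subset D$ be compact. Take $f=\chi\Res Y$, where the cutoff
$\chi\in C_c^\infty(D)$ equals $1$ on $K$. The solution starting from $Y(0)$
then satisfies
\begin{equation}
\|y(\tau)-Y(\tau)\|\le\tau\sup_{(\Omega\setminus K)\times(0,\tau)}|\Res Y|.
\label{E12}
\end{equation}
The choice $Y=y_0+tg/\tau$, together with density, shows that
\begin{equation}
y_0\to_Dy_0+g\qquad\mbox{for all } y_0\in X,\ g\in C_0(D). \label{E13}
\end{equation}
We call $D$ \emph{accessible} if $y_0\to_\omega y_0+g$ for all $y_0\in X$ and
$g\in C_0(D)$. Our aim is to show that $\Omega$ is accessible.

\begin{lemma}\label{L5}
If $D$ is accessible and $y_0\to_Dy_1$, then $y_0\to_\omega y_1$.
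\end{lemma}

\begin{proof}
By density, it suffices to imitate a regular solution $y$ of $\Res y=f$ with
$f\in C_c^\infty(D\times(0,\tau))$. Put $t_i=i\tau/k$. On $[t_i,t_{i+1}]$, the
function $Y=y-\int_{t_i}^tf\,ds$ satisfies $|\Res Y|\le C/k$. Hence the
uncontrolled evolution takes $y(t_i)$ to within $C/k^2$ of $y(t_{i+1})-g_i$,
where $g_i=\int_{t_i}^{t_{i+1}}f\,ds\in C_0(D)$. A control in $\omega$ then adds
$g_i$, with error and duration at most $1/k^2$. By (\ref{E6}), after $k$ steps
we are within $C/k$ of $y(\tau)$, at a time not exceeding $\tau+1/k$. \qed
\end{proof}

The next two lemmas are needed in case (\ref{E11}). The first provides a
monotone solution that is very steep inside a ball and stays bounded near its
boundary.

\begin{lemma}\label{L6}
Let $0<\theta\le1/3$, $R_j=R-j\theta$ and $0<r_0<R_3$. Let
$\chi_0\in C_c^\infty(B_{r_0})$ be a radial cutoff equal to $1$ on $B_{r_0/2}$.
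For all $\epsilon,A>0$ there are $\tau<\epsilon$ and a step function $\beta$
such that the solution of
\[ Z_t-\Delta Z+h(|\nabla Z|)=\beta(t)\chi_0\quad\mbox{in }B_R\times(0,\tau), \]
with zero initial and boundary values, has the following properties. With
$q(t)=Z(R_3,t)\ge0$,
\begin{itemize}
\item[(i)] $0\le Z\le1$ and $|Z_r|\le1/\theta$ for $R_1\le r\le R$;
\item[(ii)] $-Z_r\ge q(t)$ for $r_0\le r\le R_3$;
\item[(iii)] $\int_0^\tau\log(1+q(t))\,dt\ge A$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $\beta$ nonnegative and nondecreasing. Then $Z$ is radial and
nonnegative, and comparison with its time translates gives $Z_t\ge0$. For
$r\ge r_0$ it follows that $\Delta Z\ge0$, so $r^{n-1}Z_r$ is nondecreasing in
$r$. Since $Z_r(R,t)\le0$, we deduce that
\[ Z_r\le0,\qquad 0\le Z_t\le Z_{rr}\qquad\mbox{for } r_0<r<R. \]
Convexity in $r$ gives (ii). It also gives (i), provided that $Z(R_2,\tau)\le1$.

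Fix an integer $J\ge8A/\theta^2$. We construct $\beta$ and times
$0=t_0<\dots<t_J=\tau$, with $t_{k+1}-t_k<\epsilon/J$, such that
\begin{equation}
Z(R_2,t_{k+1})=\frac{k+1}J,\qquad
\int_{t_k}^{t_{k+1}}\log(1+q)\,dt\ge\frac{\theta^2}8. \label{E14}
\end{equation}
Suppose that this has been done up to $t_k$, and let $0<\sigma<\epsilon/J$.
Proposition \ref{P1} gives a radial $z$ on an interval $[0,\tau']$, with
$\tau'<\sigma$, such that $z(0)=0$, $z(R_2,\tau')=-3$, $|\Res z|\le C$ outside
$B_{r_0/2}$, and $C\tau'\le1$. Continue $\beta$ by a constant larger than
$\|\Res z\|$ and than its previous values. Comparison gives
$-Z(\cdot,t_k+t)\le z(\cdot,t)+Ct$, so $Z(R_2,t_k+\tau')\ge2$. Thus the first
condition in (\ref{E14}) holds at some $t_{k+1}\in(t_k,t_k+\sigma)$.

We claim that, if $\sigma$ is small, then
\[ q(s)>\exp\frac{\theta^2}{8(t_{k+1}-s)}\qquad
\mbox{for some } s\in(t_k,t_{k+1}). \]
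Since $q$ is nondecreasing, this gives the second condition in (\ref{E14}).
Suppose that the claim fails. On $(R_3,R)$, the function $Z$ lies below the
solution of $v_t=v_{rr}$ on the half-line $r>R_3$ with boundary value $q$ and
initial value $Z(\cdot,t_k)$, extended by zero. This initial value is continuous
and does not depend on $\sigma$. The representation formula for $v$ gives
\[ \frac{k+1}J\le\frac kJ+o(1)
+\int_0^\sigma\frac{\theta}{\sqrt{4\pi s^3}}\,
e^{-\theta^2/(4s)}e^{\theta^2/(8s)}\,ds\qquad(\sigma\to0), \]
which is false for small $\sigma$. \qed
\end{proof}

Under (\ref{E11}), the solution $-Z$ transports perturbations inwards over an
arbitrarily long distance. This erases the state inside the ball.

\begin{lemma}\label{L7}
Assume (\ref{E11}). Let $\overline B(a,2r_0)\subset D$, $R>2r_0$ and
$\overline B(a,R)\subset\Omega$. Suppose that $y_0,y_1\in X$ coincide outside
$B(a,R)$ and that
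\[ y_1(a+r\xi)=y_0(a+R\xi)+g(r)\qquad\mbox{for } 2r_0\le r\le R,\ |\xi|=1, \]
where $g$ is continuous and $g(R)=0$. Then $y_0\to_Dy_1$.
\end{lemma}

\begin{proof}
Take $a=0$. Let $\kappa(r)$ be a smooth cutoff equal to $0$ near $0$ and to $1$
for $r\ge r_0$. Define $\hat y(r\xi)=\kappa(r)y_0(R\xi)$ in $B_R$, and
$\hat y=y_0$ elsewhere. By (\ref{E13}), it suffices to prove that
$y_0\to_D\hat y+g$ for every radial $g\in C_0(B_R)$.

The relation is closed and $\hat y$ depends continuously on $y_0$. So we may
assume that $y_0\in C_c^\infty(\Omega)$ and that $\partial_ry_0=0$ for
$|r-R|\le4\theta$. Here $\theta<\min\{1/3,r_0\}$ is small enough that
$R_4>2r_0$, in the notation of Lemma \ref{L6}. Then $\hat y$ is smooth, and
$y_0-\hat y$ is supported in $\overline B_{R_4}$.

\emph{Step 1: radial functions can be added to $\hat y$.} If $p\perp p'$ and
$|p'|\le K$, then (\ref{E4}) gives
\[ 0\le h(|p+p'|)-h(|p|)\le\ell(|p|+K)\min\{K,K^2/|p|\}\le C_K. \]
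Since $\partial_r\hat y=0$ for $r_0\le r\le R$, every regular radial function
$z$ that vanishes outside $B_R$ satisfies
\begin{equation}
|\Res(\hat y+z)-\Res z|\le C\qquad\mbox{for }|x|\ge r_0, \label{E15}
\end{equation}
with $C$ independent of $z$. By Proposition \ref{P1}, (\ref{E12}) and density,
\begin{equation}
\hat y+g_0\to_D\hat y+g_1\qquad\mbox{for all radial } g_0,g_1\in C_0(B_R).
\label{E16}
\end{equation}

\emph{Step 2: barriers.} Let $\Phi$ be smooth and nonincreasing, equal to
$\|y_0-\hat y\|$ on $(-\infty,0]$ and to $0$ on $[\theta,\infty)$. Put
$K_1=\|\Phi'\|$. Given $\epsilon\in(0,1)$, take $Z$ from Lemma \ref{L6} and set
\[ v(t)=\begin{cases}h'(q(t)-K_1)&\mbox{if } q(t)\ge K_1,\\
0&\mbox{otherwise,}\end{cases}
\qquad \rho(t)=\max\Big\{r_0,\ R_4-\int_0^tv\,ds\Big\}. \]
By (\ref{E11}), $v\ge c\log(1+q)-C$. We can therefore choose $A$ so that
$\rho(\tau)=r_0$.

Define $P=\Phi(r-\rho(t))$ and $z=-\chi_1Z$, where $\chi_1\in C_c^\infty(B_R)$
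is a fixed radial cutoff equal to $1$ on $B_{R_1}$. From now on, constants are
independent of $\epsilon$ and $Z$. By Lemma \ref{L6}(i), $|\Res z|\le C$ for
$r\ge r_0$. We claim that
\begin{equation}
\pm\big(\Res(z\pm P)-\Res z\big)\ge-C. \label{E17}
\end{equation}
Only the region $r_0\le r\le R_3$ matters. There $z_r\ge q$, $P_r\le0$,
$P_t\ge-v|P_r|$ and $|\Delta P|\le C$. If $q\ge K_1$, convexity gives
\[ h(z_r)-h(z_r-|P_r|)\ge v|P_r|,\qquad h(z_r+|P_r|)-h(z_r)\ge v|P_r|, \]
and (\ref{E17}) follows. If $q<K_1$, then $v=0$. In that case we use
$h(|z_r+P_r|)\le h(z_r)+h(K_1)$ and $h(|z_r-P_r|)\ge h(z_r)$.

\emph{Step 3: the control.} Let $\chi_2\in C_c^\infty(D)$ be a cutoff equal to
$1$ on $B_{r_0}$, and put $f=\chi_2\Res(\hat y+z)$. As $\nabla Z$ is continuous,
$f$ is bounded and belongs to $L^1(0,\tau;C_0(D))$. Let $y$ be the corresponding
solution starting from $y_0$.

In $B_{r_0}$ the function $P$ is constant, so $\Res(\hat y+z\pm P)=f$ there.
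Outside $B_{r_0}$, (\ref{E15}) and (\ref{E17}) give $|f|\le C$ and
$\pm\Res(\hat y+z\pm P)\ge-C$. Since $|y_0-\hat y|\le P(\cdot,0)$, comparison
yields
\[ |y-\hat y-z|\le P+Ct. \]
Now $P(\cdot,\tau)$ vanishes outside $B_{2r_0}$. Hence $y(\tau)$ is within
$C\epsilon$ of a state $\hat y+z(\tau)+g_2$ with $g_2\in C_0(D)$. By (\ref{E13})
and (\ref{E16}), $\hat y+z(\tau)+g_2\to_D\hat y+g$. As $\epsilon$ is arbitrary,
(\ref{E6}) completes the proof. \qed
\end{proof}

\begin{proposition}\label{P2}
Let $x_0\in D$ and $\overline B(x_0,R)\subset\Omega$. Then $y_0\to_Dy_0+g$ for
all $y_0\in X$ and $g\in C_0(B(x_0,R))$.
\end{proposition}

\begin{proof}
Take $x_0=0$, and choose $r_0<R/3$ with $\overline B_{3r_0}\subset D$.

\emph{Case (\ref{E10}).} Let $\mathcal G$ be the set of $g\in X$ such that
$y_0\to_Dy_0+g$ for all $y_0\in X$. It is closed under sums and uniform limits.

Let $g\in C_c^\infty(B_R)$ be radial, and let $z^k$ join $0$ to $g$ as in
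Proposition \ref{P1}. For $y_0\in C_c^\infty(\Omega)$ and small $|a|$, put
$Y=y_0+z^k(x-a,t)$. Outside $B(a,r_0)$ we have
\[ |\Res Y|\le C+\|\Delta y_0\|
+\|\nabla y_0\|\,\ell(\|\nabla z^k\|+\|\nabla y_0\|)=o(1/\tau_k). \]
By (\ref{E12}) and density, $g(\cdot-a)\in\mathcal G$. So $\mathcal G$ contains
the closed linear span $V$ of all these translates. Taking difference quotients
in $a$, we see that $V$ contains every derivative $\partial^\nu g$.

Let $\mathcal A$ be the space of smooth functions on $[0,\infty)$ with compact
support in $[0,R^2)$. Differentiation maps $\mathcal A$ onto itself. For
$G\in\mathcal A$,
\[ \partial^\nu[G(|x|^2)]=2^{|\nu|}x^\nu G^{(|\nu|)}(|x|^2)
+\sum_{|\mu|<|\nu|}x^\mu G_\mu(|x|^2),\qquad G_\mu\in\mathcal A. \]
By induction on $|\nu|$, the space $V$ contains all functions $x^\nu G(|x|^2)$.
The Weierstrass theorem now gives $C_0(B_R)\subset V$.

\emph{Case (\ref{E11}).} We first describe an elementary move. Let $y\in X$,
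$\rho\in(3r_0,R]$, $|e|=1$, $G\in C([-1,1])$, and let $\sigma>0$ be a tolerance.
We claim that there are $\rho'\in(\rho-\sigma,\rho)$ and $y'\in X$, with
$y\to_Dy'$ and $y'=y$ outside $B_\rho$, such that for all unit vectors $\xi$,
\begin{equation}
\begin{aligned}
&|y'(r\xi)-y(\rho\xi)|\le\|G\|+\sigma\qquad(\rho'\le r\le\rho),\\
&|y'(\rho'\xi)-y(\rho\xi)-G(e\cdot\xi)|\le\sigma.
\end{aligned}\label{E18}
\end{equation}
For small $\delta$, put $a=\delta e$ and $\rho'=\rho-3\delta$. The distance
$|\rho'\xi-a|$ is at most $\rho-2\delta$, and it is a strictly monotone function
of $e\cdot\xi$. So there is a continuous $g$ with $\|g\|\le\|G\|$,
$g(\rho-\delta)=0$ and $g(|\rho'\xi-a|)=G(e\cdot\xi)$. Apply Lemma \ref{L7} in
the ball $B(a,\rho-\delta)\subset B_\rho$. For $\rho'\le r\le\rho$, the value of
$y$ that enters $y'(r\xi)$ is taken within distance $6\delta$ of $\rho\xi$. Thus
(\ref{E18}) follows from the uniform continuity of $y$.

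Now let $y_1-y_0\in C_0(B_R)$ and $\eta>0$. Choose radii
$R=\rho_0>\dots>\rho_k=3r_0$ such that $y_1$ oscillates by at most $\eta$ on
each radial segment between two consecutive radii. We construct states $y^i$
with $y_0\to_Dy^i$ and
\[ |y^i-y_1|\le7\eta\ \mbox{ outside }B_{\rho_i},\qquad
|y^i-y_1|\le2\eta\ \mbox{ on }\partial B_{\rho_i}. \]
Start with $y^0=y_0$, and suppose that $y^i$ is known. The powers
$(e\cdot\xi)^m$ span the polynomials. Hence $(y_1-y^i)(\rho_i\xi)$ is uniformly
within $\eta/2$ of a finite sum $\sum_{l=1}^LG_l(e_l\cdot\xi)$, whose modulus is
at most $5\eta/2$. Choose an integer $M$ with $\sum_l\|G_l\|\le M\eta/2$.

Perform the moves with profiles $G_1/M,\dots,G_L/M$, and repeat this cycle $M$
times. Each move starts at the inner radius of the previous one. Choose the
tolerances with sum less than $\min\{\eta/2,\rho_i-\rho_{i+1}\}$. We end at a
radius $\rho'>\rho_{i+1}$. By (\ref{E18}), for $\rho'\le r\le\rho_i$ the new
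state differs from $y^i(\rho_i\xi)$ by at most $7\eta/2$, and hence from $y_1$
by at most $7\eta$. At $\rho'\xi$ it is within $\eta$ of $y_1(\rho_i\xi)$. Apply
Lemma \ref{L7} in $B_{\rho'}$ with $g=0$. The resulting state is within $2\eta$
of $y_1$ for $\rho_{i+1}\le r\le\rho'$, and we take it as $y^{i+1}$.

Finally, (\ref{E13}) lets us correct $y^k$ in $B_{3r_0}$, which gives a state
within $7\eta$ of $y_1$. Letting $\eta\to0$, we obtain $y_0\to_Dy_1$. \qed
\end{proof}

\subsection{The controllability criterion}

\begin{theorem}\label{T1}
Assume {\bf (H)}, and let $T>0$.
\begin{itemize}
\item[(a)] If (\ref{E3}) holds, then (\ref{E1}) is approximately controllable,
null controllable and exactly controllable to trajectories at time $T$, with
controls in $L^\infty(\omega\times(0,T))$. Moreover, for every $y_0$, the states
attained with controls in $C_c^\infty(\omega\times(0,T))$ are uniformly dense in
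$C_0(\Omega)$.
\item[(b)] If (\ref{E3}) fails and $\Omega\setminus\overline\omega$ is nonempty,
then (\ref{E1}) has none of these three properties at time $T$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $D$ be the union of all accessible sets. It contains $\omega$ by
(\ref{E13}), and a partition of unity shows that it is accessible. By
Proposition \ref{P2} and Lemma \ref{L5}, it contains
$B(x_0,\operatorname{dist}(x_0,\Gamma))$ for each $x_0\in D$. So $D$ is open and
closed in $\Omega$, and $D=\Omega$. Thus $y_0\to_\omega y_d$ for all
$y_0,y_d\in X$.

To obtain the prescribed time $T$, let $\tilde y$ be the uncontrolled solution.
Choose a smooth compactly supported control, of small duration $\tau$, that
takes $\tilde y(T)$ to within $\epsilon$ of $y_d$. Apply it during $(T-\tau,T)$.
By (\ref{E6}), the final error is at most
$\epsilon+\|\tilde y(T-\tau)-\tilde y(T)\|$. This proves density in
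$C_0(\Omega)$, and therefore in $L^2(\Omega)$.

Now let $\bar y$ be a solution with control $\bar u$. First steer $y$ so that
$\|y(T/3)-\bar y(T/3)\|\le\epsilon$. Then use the control $\bar u$ on
$(T/3,2T/3)$. On that interval $w=y-\bar y$ satisfies
\[ |w|\le\epsilon,\qquad |w_t-\Delta w|\le C(|\nabla w|+|\nabla w|^2), \]
by (\ref{E6}) and (\ref{E4}), with $C$ independent of $\epsilon$. We interpolate
as in \cite{AC78}. Fix $q>n+2$, and let $\mathcal N$ be the $W^{2,1}_q$ norm of
$(t-T/3)w$, which is finite because $w$ is regular. Maximal regularity and the
inequality $\|\nabla w\|_{L^{2q}}^2\le C\|w\|\,\|w\|_{W^{2,q}}$ give
\[ \mathcal N\le C\big(\epsilon+(\epsilon\mathcal N)^{1/2}
+\epsilon\mathcal N\big). \]
For small $\epsilon$ we get $\mathcal N\le C\epsilon$. Hence $w_0=w(2T/3)$ has
norm at most $C\epsilon$ in $W^{2-2/q,q}(\Omega)$.

On $(2T/3,T)$ we use the linear result \cite[Theorem 3.1]{DFGZ02}. It states
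that, if $|b|\le\lambda$, the Dirichlet problem for
$w_t-\Delta w-b\cdot\nabla w=v\chi_\omega$ can be driven from $w_0$ to $0$ with
$\|v\|\le C(\Omega,\omega,T,\lambda)\|w_0\|_{L^2}$. Take
$\lambda=\ell(\|\nabla\bar y\|+1)$. By the $W^{2,1}_q$ estimates
\cite[Chapter IV, \S9]{LSU68}, the controlled state satisfies
$|\nabla w|\le C\epsilon$. For small $\epsilon$ we may thus apply Lemma \ref{L4}
with $S=\overline Q$, $M=1$, $f=0$, $W=\chi_\omega$ and
\[ F(x,t,p)=h(|\nabla\bar y+p|)-h(|\nabla\bar y|). \]
With the resulting $w$, the function $\bar y+w$ continues $y$ as a solution of
(\ref{E1}) with a bounded control, and it ends at $\bar y(T)$. The choice
$\bar y=0$ gives null controllability.

(b) We use a barrier, as in \cite{PZ12}. For $K>0$, let $p(r)$ solve
$np'=h(p)+K$ with $p(0)=0$. It blows up at
\[ R_K=n\int_0^\infty\frac{ds}{h(s)+K}, \]
and $R_K\to0$ as $K\to\infty$. Fix $K$ and $a$ so that
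$B=B(a,R_K)\subset\Omega\setminus\overline\omega$. Put
$\Psi(x)=\int_0^{|x-a|}p(r)\,dr$. By {\bf (H)},
$\int_0^\infty s\,ds/(h(s)+K)=\infty$, so $\Psi$ tends to infinity at
$\partial B$. Since $p$ is convex, $p/r\le p'$. Therefore
$\Delta\Psi\le h(|\nabla\Psi|)+K$. Comparison in slightly smaller balls gives,
for every control,
\[ y(x,T)\ge\inf_By_0-KT-\Psi(x)\qquad\mbox{in }B. \]
This excludes approximate controllability. It also excludes $y(T)=0$ whenever
$\inf_By_0>KT$. \qed
\end{proof}

The function $h(s)=s\log^\alpha(1+s)$ satisfies {\bf (H)} for every $\alpha>0$,
and it satisfies (\ref{E3}) exactly when $\alpha\le1$. So, for this family, the
exponent $1/2$ in (\ref{E2}) is replaced by the optimal exponent $1$, endpoint
included. The criterion also separates finer scales. If $h$ satisfies {\bf (H)}
and behaves like $s\log s\,(\log\log s)^\beta$ at infinity, then (\ref{E3})
holds exactly when $\beta\le1$.

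\begin{remark}
Part (a) also holds, without convexity or a sign condition, for every locally
Lipschitz $h$ with $h(0)=0$ and $h'(s)=o(\log s)$. Put
$\ell(s)=1+\|h'\|_{L^\infty(0,s)}$. Then (\ref{E4}), (\ref{E5}) and (\ref{E10})
hold, and the proof does not use Lemmas \ref{L6} and \ref{L7}. Rotation
invariance and estimate (\ref{E6}) are essential to our argument, which does not
cover a general nonlinearity $f(y,\nabla y)$.
\end{remark}

\section{Initial control}

We now take the initial datum as the control:
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y&=&h(|\nabla y|)&\mbox{in } Q_T,\\
y&=&0&\mbox{on }\Sigma_T,\\
y(\cdot,0)&=&u&\mbox{in }\Omega.
\end{array}
\right.\label{E19}
\end{equation}
Here $u$ ranges over the Lipschitz functions that vanish on $\Gamma$.
Approximate controllability means that the states $y(\cdot,T)$ are dense in
$L^2(\Omega)$. For the quadratic terms of \cite{F12}, it holds under the same
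hypothesis as for distributed controls. The situation for (\ref{E19}) is
different.

\begin{theorem}\label{T2}
Assume {\bf (H)} and $\int_1^\infty s\,ds/(1+h(s)^2)<\infty$. For every $T>0$
there is a constant $C_T$ such that all solutions of (\ref{E19}) satisfy
$y(\cdot,T)\ge-C_T$. In particular, (\ref{E19}) is not approximately
controllable at any time.
\end{theorem}

\begin{proof}
We may suppose that $\Omega\subset\{0<x_1<L\}$. The function
$\ell_0(s)=h(s)/s$ is nondecreasing, and by hypothesis $\ell_0(e^m)^{-2}$ is
integrable at infinity. For large $j$, put
\[ m_j=2^j,\qquad k_j=\min\{\ell_0(e^{m_j})/2,\ m_j/L\}\ge1,\qquad
\tau_j=3m_j/k_j^2. \]
Then $\sum_j\tau_j<\infty$. For $0\le t\le\tau_j$, the function
$Z_j=\exp(4m_j+k_jx_1-k_j^2t)$ is at least $e^{m_j}$. Hence
\[ \Res(-Z_j)=k_jZ_j\big(2k_j-\ell_0(k_jZ_j)\big)\le0. \]
By comparison, if $y\ge-e^{m_{j+2}}$ at some time, then $y\ge-e^{m_{j+1}}$ after
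a further time $\tau_j$. Negative constant lower bounds persist in time.

Choose $j$, independently of $u$, with $\sum_{i\ge j}\tau_i\le T$. Start from an
index $i\ge j$ with $u\ge-e^{m_{i+2}}$, and descend to $j$. This gives
$y(\cdot,T)\ge-e^{m_{j+1}}$. \qed
\end{proof}

Thus, for $h(s)=s\log^\alpha(1+s)$ with $1/2<\alpha\le1$, a force in an
arbitrarily small ball approximates every target, while a free choice of the
whole initial state does not. We leave open whether (\ref{E19}) is approximately
controllable when $0<\alpha\le1/2$.

\end{document}
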